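\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Bilateral Contracting with Heterogeneous Traffic: Upper and Lower Bounds for the Myopic Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Upper and Lower Bounds for the Myopic Dynamics}
\institute{}
\maketitle

\begin{abstract}
We consider the network formation game of \`Alvarez and Fern\`andez, in which
$n$ nodes with arbitrary traffic demands create links through bilateral
contracts and break them unilaterally. For anti-symmetric and affine
contracting functions and uniform activation, these authors bound the expected
convergence time of the myopic dynamics by $O(e^n)$. Under the same assumptions
we improve the bound to $O(n^5 3^{n/2})$. We also prove the bound $n^{2h+O(1)}$
when at most $h$ nodes exchange traffic with more than $h$ others, so convergence
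is polynomial for traffic patterns of bounded degree. Finally we show that no
polynomial bound holds in general. For large $\Delta$ and $n\ge\Delta^8$ there
are games with traffic patterns of degree at most $\Delta$ that need
$2^{\Omega(\Delta)}$ rounds in expectation.
\end{abstract}

\section{Introduction}

The links of a large communication network are usually negotiated by the agents
that use them. An equilibrium is a reasonable prediction for such a network only
if the agents can reach it, without coordination, in a moderate amount of time.

Pairwise stability was introduced in~\cite{JW}, and a basic model of unilateral
link creation in~\cite{F}. Bilateral contracting with all-to-all traffic is
studied in~\cite{AJM}. For other formation games, fast convergence results can be
found in~\cite{MMO,CM} and non-convergence results in~\cite{KL}. In matching
markets, random dynamics may take exponential time although short paths to
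stability exist~\cite{AGMRV,H}.

In this paper we study the model of \`Alvarez and Fern\`andez~\cite{AF}, which
extends~\cite{AJM} to arbitrary traffic matrices. At each round a random node
makes its best change to a single contract. The main theorem of~\cite{AF} states
that, for anti-symmetric and affine contracting functions, this dynamics reaches
a pairwise Nash equilibrium, and that under uniform activation it takes $O(e^n)$
rounds in expectation. The bound drops to $O(n^4\ln n)$ when the traffic graph
$G_T$ is a tree or a complete graph. We know of no later improvement and of no
superpolynomial lower bound. The bounds below concern the same dynamics, with
uniform activation and under the same assumptions.

Our first contribution is a better convergence theorem. The expected number of
rounds is always $O(n^5 3^{n/2})=O(1.74^n)$. It is also $n^{2h+O(1)}$ if at most
$h$ nodes have degree greater than $h$ in $G_T$. This is polynomial when all but a
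constant number of nodes have bounded degree, and it is $2^{o(n)}$ whenever $G_T$
has $o(n^2/\log^2n)$ edges. Convergence is polynomial as well when $G_T$ has
minimum degree at least $n/2$.

Our second contribution is a lower bound. For large $\Delta$ and $n\ge\Delta^8$,
traffic graphs of degree at most $\Delta$ can require $2^{\Omega(\Delta)}$
rounds. Hence there is no polynomial bound for general traffic. Moreover, for
$n=\Delta^8$ the upper bound $2^{O(\Delta\log\Delta)}$ is optimal up to the
logarithm in the exponent. The construction uses a disconnected traffic graph and
a contracting function that depends on the whole topology, as the model allows.
We do not claim that this function is efficiently computable. As a function of
$n$ alone, the worst case lies between $2^{\Omega(n^{1/8})}$ and $O(1.74^n)$, and
we leave this gap open.

Section 2 recalls the game. Section 3 defines the dynamics and proves the upper
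bounds. Section 4 proves the lower bound, using a probabilistic lemma whose proof
is in the appendix.

\section{The Formation Game}

The definitions are those of~\cite{AF}. There is a set $V$ of $n\ge2$ nodes, and
node $i$ wants to send $t_{ij}\ge0$ units of traffic to node $j$. If
$t_{ij}+t_{ji}>0$, then $i$ and $j$ are \emph{participants} of each other. These
pairs are the edges of $G_T$.

A \emph{configuration} consists of a graph $G$ on $V$, called the topology, and a
contract for each link, which fixes a payment between its ends. We write $C_i$
for the component of $i$ in $G$. Traffic between connected nodes is divided
equally among the shortest paths. The utility of $i$ is the net payment it
receives minus
\[
 \pi\deg(i;G)+c_i\,f(i;G)+D(i;G).
\]
Here $\pi>0$ is the cost of a link, $c_i\ge0$ is the unit routing cost, $f(i;G)$
is the traffic passing through $i$, and $D$ is the disconnection
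cost.\footnote{One may also count forwarded traffic twice in $f$, on entering and
on leaving a node. The only change needed is to halve the $c_i$ in Section 4.} A
participant of $i$ outside $C_i$ is \emph{missing}, and a node with no missing
participant is \emph{satisfied}.

\smallskip\noindent
\emph{\textbf{Assumption 1} (Disconnection)}: $D(i;G)$ depends only on which
participants of $i$ are missing, and it is $0$ if $i$ is satisfied.

\noindent
\emph{\textbf{Assumption 2} (Connection)}: If the participants connected to $i$
in one configuration are a proper subset of those connected to $i$ in another,
then $i$ has strictly greater utility in the second.

\smallskip
A \emph{contracting function} $Q(i,j;G)$ gives the price that $i$ pays to $j$
when their contract is made or updated and the resulting topology is $G$. All
payments are values of $Q$, and a payment stays fixed until its contract is
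updated or broken. A configuration is \emph{feasible} if all its payments are the
prices for its own topology. Throughout the paper $Q$ has two properties.

\smallskip\noindent
\emph{\textbf{Property 1} (Anti-symmetry)}: $Q(i,j;G)=-Q(j,i;G)$.

\noindent
\emph{\textbf{Property 2} (Affinity)}: $|Q(i,j;G+ij)|>|Q(i,k;G+ik)|$ whenever $j$
is a participant of $i$ and $k$ is not.

\section{Myopic Dynamics}

The dynamics starts at a feasible configuration. At each round a node is drawn
independently from a fixed distribution with full support. The activation process
is \emph{uniform} if this distribution is uniform. The active node may break one
of its contracts, update one of them to the current price, create one link that
the other end accepts, or do nothing. A node accepts a link if its utility does
not decrease. The active node takes an action that maximizes its utility, with
ties broken uniformly at random. An update that changes no payment counts as
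doing nothing.

A \emph{sink} is a configuration in which every node does nothing. The
\emph{convergence time} is the number of rounds until a sink is reached. Every
sink is a pairwise Nash equilibrium~\cite[Proposition 1]{AF}: it is feasible, no
node gains by breaking a set of contracts, and no new link benefits one end
without harming the other.

Let $h$ be the least integer such that at most $h$ nodes have more than $h$
participants. It is at most the maximum degree of $G_T$. At least $h$ nodes have
$h$ or more participants, so $h^2\le2|E(G_T)|$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions 1 and 2 hold and that $Q$ is anti-symmetric and affine.
For every initial configuration and every activation process, the expected
convergence time is finite. Under uniform activation it is
\[
 O\bigl(\min\{\,n^5\,3^{n/2},\ n^7+h\,n^{2h+2}\,\}\bigr),
\]
and it is $O(n^7)$ if every node has at least $n/2$ participants.
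\end{theorem}

We first identify changes that can happen at most $n^2$ times in a whole run. We
then bound the waiting time for a configuration in which such a change is
available. Lemmas~\ref{lem:basic} and~\ref{lem:mutual} isolate arguments used
in~\cite{AF} for its Lemmas 2 and 3 and for tree traffic. The new estimates are
in Lemma~\ref{lem:wait}.

\begin{definition}
A \emph{region} is the node set of a component of $G\cup G_T$. A round is
\emph{irreversible} if it deletes a link on a cycle, creates a link between two
participants, or increases the number of regions. A configuration is \emph{ripe}
if some node has an optimal action that links it to a participant. A node
\emph{aims at} a component if one of its optimal actions is a link into that
component.
\end{definition}

If a region contains several components of $G$, then each of them contains an
unsatisfied node.

\begin{lemma}\label{lem:basic}
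(i) No node disconnects itself from a participant.
(ii) Every optimal action of an unsatisfied node connects it to a missing
participant.
(iii) Every link that is created connects one of its ends to a missing
participant, and so joins two components of the same region.
\end{lemma}

\begin{proof}
Parts (i) and (ii) follow from Assumption 2, which also shows that a missing
participant always accepts a link. For (iii), every new shortest path in $G+uv$
passes through both $u$ and $v$, so neither routing cost decreases. If neither
end gains a participant, their disconnection costs are unchanged, and the sum of
their utilities falls by at least $2\pi$. Then one of them refuses the link.\qed
\end{proof}

\begin{lemma}\label{lem:count}
A run has at most $n^2$ irreversible rounds.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(iii) no cycle is ever created, so at most $\binom n2$
links on cycles are deleted. A new link between participants remains a bridge,
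so by (i) it is never deleted. There are at most $n-1$ such links. By (iii)
regions never merge, so their number increases at most $n-1$ times.\qed
\end{proof}

\begin{lemma}\label{lem:mutual}
Let $u$ and $w$ be participants of each other in different components. If $u$
aims at $C_w$ and $w$ aims at $C_u$, the configuration is ripe. In particular it
is ripe if some region has exactly two components.
\end{lemma}

\begin{proof}
By anti-symmetry we may assume $Q(u,w;G+uw)\le0$. If $v\in C_w$ is not a
participant of $u$, affinity gives $Q(u,w;G+uw)<Q(u,v;G+uv)$. The two links give
$u$ the same degree, routing cost and disconnection cost, and $w$ accepts. So an
optimal link from $u$ into $C_w$ ends at a participant. The last statement
follows from Lemma~\ref{lem:basic}(ii).\qed
\end{proof}

\begin{lemma}\label{lem:wait}
Start at a configuration with an unsatisfied node. Stop when the configuration is
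ripe or an irreversible round has occurred. The expected number of rounds is at
most
\begin{enumerate}
\item[(a)] $2h\,\alpha^{-(2h-2)}$, where $\alpha$ is the least activation
probability;
\item[(b)] $n\,3^{\lceil n/2\rceil}$, if activation is uniform;
\item[(c)] $n^2$, if activation is uniform and every node has at least $n/2$
participants.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a region $Z$ with several components. Until we stop, $Z$ remains a region.
Its number of components changes by at most one per round and, by
Lemma~\ref{lem:mutual}, is never two. So $Z$ keeps at least three components.

(a) It suffices to show that, from any such configuration, $2h-2$ adaptively
chosen activations force a stop. The random process follows these choices with
probability at least $\alpha^{2h-2}$, and otherwise we try again. Call a node
\emph{heavy} if it has more than $h$ participants, and \emph{light} otherwise.

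Suppose first that two light participants $u,w$ are in different components.
While the configuration is not ripe, one of them does not aim at the component of
the other, and we activate that one. It gains a participant, while $u$ and $w$
stay apart. Besides each other they have at most $2h-2$ participants in total,
which bounds the number of these rounds.

Otherwise every separated pair of participants contains a heavy node, and this
stays true as links are added. If the configuration is not ripe, activate an
unsatisfied heavy node $u$. Suppose the component that it joins has no heavy
node. Then that component contains a light participant $w$ of $u$. By
Lemma~\ref{lem:mutual}, $w$ was aiming at a third component, so it still has a
missing participant. All its missing participants are heavy, and we activate $w$
next. In either case, at least two components contained heavy nodes, and within
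two rounds two such components merge. This can happen at most $h-1$ times.

(b) Let $k$ be the number of components in $Z$ with at least two nodes, and put
$N=\lceil n/2\rceil$. Consider a configuration that is not ripe. A component at
which an unsatisfied node aims contains both a participant and a non-participant
of that node, so it is counted by $k$. Thus $k\ge1$. Each of the $k$ components
contains an unsatisfied node, whose activation decreases $k$ by one.

A new link increases $k$ only if it joins two isolated nodes. These would be
participants by Lemma~\ref{lem:basic}(iii), and the configuration would be ripe.
A deletion increases $k$ by at most one, and only if the active node is a cut
vertex. Each of the $k$ components has at least two nodes that are not cut
vertices. Therefore $k$ goes down with probability at least $k/n$, and up with
probability at most $(n-2k)/n\le2(N-k)/n$.

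Put $b_j=2^j\binom Nj$ and
\[
 a_k=\frac{n}{k\,b_k}\sum_{j=k}^N b_j\quad(1\le k\le N),\qquad a_{N+1}=0 .
\]
Since $(k+1)b_{k+1}=2(N-k)b_k$, we have $k\,a_k-2(N-k)\,a_{k+1}=n$. So the
nonnegative quantity $a_1+\dots+a_k$ falls by at least one per round in
expectation. As $\sum_jb_j=3^N$ and $b_k\ge2^k$, it starts at no more than
$n3^N$.

(c) A smallest component has at most $n/2$ nodes, so all its nodes are
unsatisfied. Hence any node of this component is unsatisfied together with all
its participants, which makes at least $n/2+1$ nodes. Each of them decreases the
number of components when activated, and any other node increases it by at most
one. This number therefore falls by at least $2/n$ per round in expectation.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Let $\theta$ be any applicable bound from Lemma~\ref{lem:wait}. Divide the run
into trials. A trial ends at a sink, after an irreversible round, or one round
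after a ripe configuration, whichever comes first.

While all nodes are satisfied no link is created. While the topology is fixed,
each contract is updated at most once. A configuration that is not a sink changes
with probability at least $\alpha/2$. So from a configuration with all nodes
satisfied, a sink or a deletion occurs within
$(2/\alpha)(\binom n2+1)\le n^2/\alpha$ expected rounds. A deletion that leaves
all nodes satisfied either breaks a cycle or splits a region. Hence a trial lasts
at most $n^2/\alpha+\theta+1$ expected rounds.

A node that makes a configuration ripe is unsatisfied, so it has fewer than $n$
optimal actions. Thus, whatever the past, a trial ends with a sink or an
irreversible round with probability at least $\alpha/n$. By
Lemma~\ref{lem:count} the expected convergence time is at most
\[
 (n^2+1)\,\frac n\alpha\,\Bigl(\frac{n^2}\alpha+\theta+1\Bigr).
\]
For $\alpha=1/n$ this is $O(n^7+n^4\theta)$.\qed
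\end{proof}

\section{Slow Convergence}

We now show that an exponential dependence on the degree cannot be avoided.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all sufficiently
large $\Delta$ and all $n\ge\Delta^8$. There is a game on $n$ nodes that
satisfies Assumptions 1 and 2, has an anti-symmetric and affine contracting
function, and gives each node at most $\Delta$ participants. It has a feasible
initial configuration from which, under uniform activation, the convergence time
exceeds $2^{c\Delta}$ with probability at least $1/2$.
\end{theorem}

Taking $\Delta=\lfloor n^{1/8}\rfloor$ gives an expected time of
$2^{\Omega(n^{1/8})}$.

We activate each node by an independent Poisson clock of rate $1$. The resulting
sequence of activations is the uniform process. The idea is to keep a set of
nodes, the \emph{hubs}, permanently unsatisfied. A hub connects to another hub by
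linking to a \emph{dummy} node attached to it. The old link of the dummy then
becomes unprofitable for both its ends. So each hub makes connections at rate
$1$, and each connection breaks at rate $2$. The dummy stays with the first hub,
which can use it again. We first describe this process abstractly and then
realize it in the game.

Let $d$ be a large integer and put
\[
 K=d^6,\qquad \sigma=e^{-1/2}/16,\qquad m=\lceil10^4\sigma^{-2}\rceil\,d .
\]
Let $H$ be an oriented graph on a set $W$ of $K$ hubs, with no cycle of length at
most $6$. The words cycle, neighbor and component ignore directions.

\begin{definition}[Hub process]
A state is a set $F$ of arcs of $H$ together with a \emph{stock} $s_w$ for each
hub $w$. Initially $F=\emptyset$ and all stocks are $m$. An out-neighbor $w$ of
$u$ is \emph{eligible} for $u$ if $w$ is isolated in $F$ and no $H$-neighbor of
$w$ other than $u$ has an $H$-neighbor in the $F$-component of $u$.

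Each arc of $F$ is removed at rate $2$. Each hub $u$ \emph{fires} at rate $1$: an
eligible target $w$ is chosen, the arc $(u,w)$ is added to $F$, and one unit of
stock passes from $w$ to $u$. The process \emph{fails}, and stops, when some hub
has no eligible target or some stock leaves $[m/2,3m/2]$. A \emph{policy} chooses
the target as a function of $u$ and the current state.
\end{definition}

Removals and firings both preserve the following property.
\begin{quote}
$(*)$ Every component of $F$ is an induced tree of $H$, and every hub outside it
has at most one $H$-neighbor in it.
\end{quote}

\begin{lemma}\label{lem:policy}
There is a constant $c_0>0$ such that, for all large $d$, there are a graph $H$
as above with degrees at most $3d$ and a policy under which the hub process fails
before time $e^{c_0d}$ with probability $o(1)$.
\end{lemma}

The proof is in the appendix. Fix this graph and this policy.

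\paragraph{Nodes and costs.}
Each hub has $8m$ \emph{holders}, and each holder has its own \emph{relay}. There
are $mK$ dummies. Holders and dummies are called \emph{agents}. Each agent has
$5d$ \emph{helpers} of type $0$ and $5d$ of type $1$. This makes $O(d^8)$ nodes.
All remaining nodes are \emph{starters}. The only traffic is the following.
\begin{itemize}
\item A hub sends $6$ units to each of its out-neighbors.
\item A holder sends $4$ units to its hub, and its relay sends $1$ unit to that
hub.
\item A helper sends $1$ unit to its agent.
\end{itemize}
So every node has $O(d)$ participants. We take $d=\lfloor\Delta/C\rfloor$ for a
large constant $C$. Then no node has more than $\Delta$ participants, and at
least $2n/3$ nodes are starters.

Let $\pi=1$. The unit routing cost is $2$ for hubs and $1$ for all other nodes.
A hub has disconnection cost $3M$ for each missing out-neighbor. In all other
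cases a missing participant costs $M$. Prices will lie in $[-200,200]$, and we
take $M$ larger than any possible difference in the other terms of a utility.
Then Assumptions 1 and 2 hold.

\paragraph{Regular topologies.}
A holder is \emph{anchored} if it is linked to its relay. Apart from its helpers,
a dummy \emph{owned} by a hub $u$ has one of the following sets of neighbors.
\begin{center}
\begin{tabular}{c@{\quad}l}
\hline
Stage & Neighbors of the dummy\\ \hline
1 & $u$ and at most one holder of $u$, not anchored\\
2 & $u$ and two holders of $u$, neither anchored\\
3 & two holders of $u$, neither anchored\\
4 & two holders of $u$, exactly one anchored\\
5 & one holder of $u$, anchored\\
6 & $u$ and one anchored holder of an out-neighbor $w$ of $u$\\ \hline
\end{tabular}
\end{center}
A dummy is \emph{waiting} in stage 1 and \emph{ready} in stage 5. In stage 6 it
represents the arc $(u,w)$. Let $F$ be the set of represented arcs, and let $s_u$
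be the number of dummies owned by $u$. A topology is \emph{regular} if:
\begin{itemize}
\item every relay is linked to its hub and every helper to its agent;
\item every dummy is in one of the six stages, no two represent the same arc, and
every holder is linked to at most one dummy;
\item $(F,s)$ is a reachable state of the hub process that has not failed;
\item the only other links are between holders and their own relays, and a proper
subset of a fixed maximum matching on the starters.
\end{itemize}
A holder with no dummy is \emph{idle}. If it is also not anchored, it is
\emph{free}.

\paragraph{Prices.}
Fix an order on the dummies. In a regular topology the following links are
\emph{offered}, and the first node named pays the second.
\begin{itemize}
\item From each hub to the first ready dummy of its target under the policy, if
there is one, at price $8$.
\item From each free holder to the first waiting dummy of its hub, at price $6$.
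If there is no such dummy, from the holder to its relay, at price $12$.
\item From each holder of a stage 3 dummy to its relay, at price $12$.
\end{itemize}
For non-participants $i,j$, we let $Q(i,j;G)$ be given by this list if $G-ij$ is
regular and $ij$ is offered in $G-ij$. Otherwise it is $0$.

Some agents have profitable moves that would spoil the construction. We prevent
these moves by giving such agents a better one. In a regular topology the
\emph{frozen} agents are the ready dummies, the holders of dummies in stages 1, 2
and 5, and the anchored holders of dummies in stage 4. Fix a hub $w_0$. Let
$\beta=1$ if some arc of $F$ leaves $w_0$, and $\beta=0$ otherwise. The price
from an agent to its helper is $100$ if the topology is regular, the agent is
frozen and the helper has type $\beta$. Otherwise it is $200$. The price from a
hub to an out-neighbor, and from a holder or relay to its hub, is always $100$.

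In the initial topology each hub owns $m$ ready dummies, its other holders are
free, and the whole starter matching is present. So this topology is regular
except for the matching. On this one topology we override the rule above and set
the prices of the existing holder--dummy and holder--relay links to $6$ and $12$.
The initial payments are the prices, so the initial configuration is feasible.

We extend $Q$ by anti-symmetry. It is affine, since $|Q|\ge100$ between
participants and $|Q|\le12$ otherwise.

A configuration is \emph{regular} if its topology is regular and its payments are
as follows. Relays pay their hubs $100$, agents pay their helpers $100$ or $200$,
and starters pay $0$. Hubs pay dummies $8$, and holders pay dummies $6$ and relays
$12$. There are two exceptions: an idle holder may pay its relay $0$, and the
unanchored holder in stage 4 may pay its dummy $0$. A regular configuration is
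\emph{supplied} if every hub owns a ready dummy and every frozen agent pays $200$
to some helper of type $\beta$.

\begin{lemma}\label{lem:moves}
In a supplied configuration the active node behaves as follows, and does nothing
in all other cases.
\begin{enumerate}
\item A hub creates its offered link.
\item A stage 6 dummy, or its holder, breaks the link between the two.
\item A free holder, or a holder in stage 3, creates its offered link. A relay or
a waiting dummy at the other end of such links creates one of them.
\item A stage 2 dummy breaks its link to the hub.
\item In stage 4 the unanchored holder lowers its payment to the dummy to $0$.
Once this payment is $0$, the dummy breaks that link.
\item An idle anchored holder lowers its payment to the relay to $0$ if its hub
has a waiting dummy. A relay that is paid $0$ breaks the link if its hub has a
waiting dummy, and restores the payment $12$ otherwise.
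\item A frozen agent lowers one helper payment from $200$ to $100$. A helper that
is paid $100$ restores $200$ if that is the current price.
\item A linked starter breaks its link.
\end{enumerate}
The next configuration is regular, unless the hub process fails.
\end{lemma}

\begin{proof}
The topology is a forest, and two hubs are connected exactly when they are
connected in $F$. A holder is either connected to its own hub or to no hub. The
unsatisfied nodes are the hubs, the free holders and the holders in stage 3. By
Lemma~\ref{lem:basic}(iii) we need only consider new links between different
components. A link between non-participants that is not offered has price $0$, so
a node agrees to it only if it gains a participant.

\emph{Hubs.} By $(*)$, a hub $u$ saves exactly $3M$ by joining a component that
contains one of its out-neighbors. Any other component saves at most $2M$, the
largest case being two holders in stage 3. The offered link saves $3M$. Since the
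target is isolated in $F$, $(*)$ shows that this link carries only the $6$ units
from $u$ to the target. The dummy accepts, because $8>1+6$. Any other accepted
link that saves $3M$ is of one of two kinds. It may end at an out-neighbor of
$u$, at price $100$. Or it may end, at price $0$, at a hub with a participant in
$C_u\setminus\{u\}$. Then $u$ forwards at least $6$ extra units, at cost at least
$12$. Both are worse than paying $8$.

\emph{Unsatisfied holders.} Such a holder can join the component of its hub only
at the hub itself, at price $100$, or by its offered link. The offered link is
cheaper. It is accepted, because $6>1+4$ and $12>1+8$.

\emph{Satisfied nodes.} These can create only offered links, each with a gain
between $1$ and $7$. A node that receives payment $p$ on a link carrying $\ell$
units, and does not need that link, gains $1+\ell-p$ by breaking it. The loads
are as follows.
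\begin{itemize}
\item A hub--dummy link carries at most $4$ in stage 1, $8$ in stage 2, and $6$
in stage 6 by $(*)$. The dummy wants to break it only in stage 2.
\item A holder--dummy link carries $6$ in stage 6 and at most $4$ otherwise. The
dummy wants to break it only in stage 6 or when it is paid $0$.
\item A holder--relay link carries at most $10$. The relay wants to break it only
when it is paid $0$, and then it gains $5$.
\end{itemize}
On these three kinds of links, the receiver can gain from an update only when it
is paid $0$. For the unanchored holder in stage 4 the price is $0$, because
without its link the dummy is ready and the link is not offered. For an idle
anchored holder the price is $0$ if its hub has a waiting dummy, and $12$
otherwise. This gives items 5 and 6.

The holder in stage 6 gains $6+1+6=13$ by breaking its link to the dummy, and at
most $12$ by an update. Every other satisfied holder that is not frozen needs all
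its links. A frozen agent gains $100$ by a helper update and at most $13$ by any
other action. Agents that are not frozen gain nothing from helper updates. The
behavior of helpers and starters is immediate, and each listed move preserves the
form of a regular configuration.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
With probability at least $2/3-1/n$ the first active node is a matched starter.
It breaks its link. The configuration is then supplied, with all helper payments
equal to $200$. Restart time at this moment, and let $\tau$ be the first time at
which the configuration is not supplied.

By items 1 and 2 of Lemma~\ref{lem:moves}, the pair $(F,s)$ evolves up to $\tau$
as the hub process under our policy. The number of arcs leaving $w_0$ goes from
$j$ to $j+1$ at rate $1$, and to $j-1$ at rate $2j$. Continue it with these rates
after $\tau$. This Markov chain never jumps together with the clock of a helper,
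and so it is independent of those clocks.

Divide time into \emph{epochs} of length $d$. Call an epoch \emph{typical} if
every node other than a starter is activated between $1$ and $2d$ times, and
every helper is activated at each of the two values of $\beta$. The stationary
law of the chain is Poisson with mean $1/2$. So each value of $\beta$ occupies at
least a third of a given epoch, except with probability $e^{-\Omega(d)}$ (see (L)
in the appendix). Hence an epoch is typical with probability $1-e^{-\Omega(d)}$.
For a small constant $c_1>0$, with probability $1-o(1)$, all epochs starting by
time $e^{c_1d}$ are typical and the hub process does not fail by that time. We
show that then $\tau>e^{c_1d}$, by checking the two supply conditions.

\emph{Helpers.} In each epoch every helper is activated while $\beta$ differs
from its type, and just afterwards its payment is $200$. So any payment of $100$
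was lowered during the current epoch or the previous one. An agent lowers at most
$4d$ payments in two epochs, and it has $5d$ helpers of each type.

\emph{Ready dummies.} A hub owns at most $3m/2$ dummies and has at most one
incoming arc in $F$. So at least $5m-1$ of its holders are idle. Suppose that it
has a waiting dummy at every moment of three consecutive epochs. By items 6 and
3, each holder that was idle at the start links to a waiting dummy during these
epochs. But the hub acquires at most $6d$ more dummies in that time, and a dummy
takes only two holders before it leaves stage 1. This is impossible, since
$2(3m/2+6d)<5m-1$.

Consequently, a dummy acquired in epoch $j$ leaves stage 6 by the end of epoch
$j+1$ and stage 1 by the end of epoch $j+4$. It then needs at most one epoch for
each of stages 2 and 3 and two for stage 4. So it has become ready by the end of
epoch $j+8$. A hub therefore owns at most $18d<m/2$ dummies that are not ready,
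and it always has a ready one.

A supplied configuration is not a sink, and each typical epoch contains a round.
So with probability $2/3-o(1)$ or more, the convergence time is at least
$\lfloor e^{c_1d}/d\rfloor=2^{\Omega(\Delta)}$.\qed
\end{proof}

\appendix
\section{Slow Convergence: The Hub Process}

We prove Lemma~\ref{lem:policy}. Besides the Chernoff and Hoeffding bounds, we
use two standard estimates, in which $\delta>0$ is fixed.
\begin{itemize}
\item[(L)] Take a fixed irreducible Markov chain whose return time to some state
has an exponential moment, started at that state or in its stationary law. Over
any given interval of length $d$, the time average of a fixed bounded function is
within $\delta$ of its stationary mean, except with probability $e^{-\Omega(d)}$.
This follows from Cram\'er's theorem applied to the excursions.
\item[(M)] Over an interval of length $d$, the increase of a counting process
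with intensity $O(1)$ is within $\delta d$ of the integral of the intensity,
except with probability $e^{-\Omega(d)}$.
\end{itemize}
We apply (L) only to products of boundedly many chains, each of which either has
two states or has birth rate $1$ and death rate $2j$ in state $j$. The Lyapunov
function $2^j$ gives the required exponential moment.

The graph $H$ comes from the deletion method of Erd\H{o}s~\cite{E}. We write
$e(A,B)$ for the number of arcs from $A$ to $B$.

\begin{lemma}\label{lem:graph}
For large $d$ there is an oriented graph on $K=d^6$ vertices with no cycle of
length at most $6$, with all in-degrees and out-degrees $(1+o(1))d$, and such that
for all vertex sets $A,B$,
\begin{equation}\label{eq:mix}
 \frac{d|A||B|}{2K}-\sqrt d\,(|A|+|B|)\ \le\ e(A,B)\ \le\
 \frac{2d|A||B|}{K}+\sqrt d\,(|A|+|B|).
\end{equation}
\end{lemma}

\begin{proof}
Include each ordered pair of distinct vertices independently with probability
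$d/K$. With probability $1-o(1)$ the degrees are as stated. If
$\mu=\mathbb E\,e(A,B)$, then $\mu/2-t\le e(A,B)\le2\mu+t$ except with
probability $2e^{-t/3}$. Take $t=\sqrt d\,(|A|+|B|)/2$. There are at most
$K^{|A|+|B|}$ pairs of sets of given sizes, so with probability $1-o(1)$ these
bounds hold for all pairs.

Call a cycle short if its length is between $2$ and $6$. The expected number of
short cycles through a vertex is at most $\sum_{\ell=2}^6(2d)^\ell/K\le128$. Put
$j=\lceil d^{1/3}\rceil$. Some vertex lies on $j$ arc-disjoint short cycles with
probability at most $K\,128^j/j!=o(1)$. Delete all arcs of a maximal family of
arc-disjoint short cycles. No short cycle remains, and each vertex loses at most
$2j=o(\sqrt d)$ arcs, so \eqref{eq:mix} holds.\qed
\end{proof}

The next lemma lets us prescribe the rate at which each isolated hub is chosen as
a target.

\begin{lemma}\label{lem:flow}
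Let $H$ be as in Lemma~\ref{lem:graph}, with $d$ large. Suppose that every
component of $F$ has at most $\sigma d/300$ hubs. Let $R$ be a set of hubs
isolated in $F$ that contains at least $2\sigma d/3$ in-neighbors and at least
$2\sigma d/3$ out-neighbors of every hub. Let numbers $r_w\in[25,28]$, $w\in R$,
have sum $K$. Then every hub can be given a probability distribution on its
eligible targets in $R$ so that each $w\in R$ receives total probability $r_w$.
\end{lemma}

\begin{proof}
If an out-neighbor $w\in R$ of $u$ is not eligible, there is a path $u,w,v,z$ in
$H$ with $z\ne u$ in the $F$-component of $u$. Two such paths with the same $z$
and different $w$ would give a cycle of length at most $6$. So $u$ has at most
$\sigma d/300$ ineligible out-neighbors in $R$, and none if $u$ is isolated. It
follows that every hub has at least $\sigma d/2$ eligible targets in $R$, and
that every $w\in R$ is eligible for at least $\sigma d/2$ hubs.

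Suppose that the distributions do not exist. By max-flow min-cut there is a set
$B\subseteq R$ with $\sum_{w\in B}r_w>|A|$, where $A$ is the set of hubs with an
eligible target in $B$. Put $A'=W\setminus A$ and $B'=R\setminus B$. Then
$|A|<28|B|$ and $|B'|\le\sum_{w\in B'}r_w<|A'|$.

We have $e(A,B)\ge\sigma d|B|/2$. The upper bound in \eqref{eq:mix} then gives
$|A|\ge\sigma K/5$, and so $|B|\ge\sigma K/140$. Likewise
$e(A',B')\ge\sigma d|A'|/2$ gives $|B'|\ge\sigma K/5$, and so
$|A'|\ge\sigma K/5$. The lower bound in \eqref{eq:mix} now yields
\[
 e(A',B)\ge|A'|\bigl(\sigma d/280-O(\sqrt d)\bigr).
\]
All these arcs lead to ineligible targets, so $e(A',B)\le|A'|\sigma d/300$. This
is a contradiction.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:policy}]
We first choose targets by a rule that uses auxiliary randomness. We remove the
randomness at the end.

\emph{The rule.} Give each hub $w$ two variables. Let $X_w$ be the number of arcs
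of $F$ leaving $w$ plus the number of its surviving tokens. The initial number of
tokens is Poisson with mean $1/2$, and each token disappears at rate $2$. The
variable $Y_w\in\{0,1\}$ is initially $0$ with probability $1/16$. All initial
values are independent. When $w$ becomes a target, $Y_w$ is set to $1$ until the
new arc is removed. If $Y_w$ is $1$ for any other reason, it returns to $0$ at
rate $2$.

Let $R=\{w:X_w=Y_w=0\}$, and let $\xi_w$ be the indicator of $w\in R$. The hubs
of $R$ are isolated in $F$. Put $\delta=\sigma^2/300$. Let $\tau$ be the first
time at which one of the following conditions is false.
\begin{enumerate}
\item[(a)] $\bigl|K/|R|-1/\sigma\bigr|\le\delta$.
\item[(b)] $R$ contains at least $2\sigma d/3$ in-neighbors and at least
$2\sigma d/3$ out-neighbors of every hub.
\item[(c)] Every component of $F$ has at most $\sigma d/300$ hubs.
\item[(d)] $|s_w-m|\le m/2$ for every hub $w$.
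\end{enumerate}
Before $\tau$ define
\[
 r_w=\xi_w\Bigl(\frac K{|R|}+\frac1{Km}\sum_{v\in R}(s_w-s_v)\Bigr).
\]
These numbers have sum $K$. Since $26.3<1/\sigma<26.4$, they lie in $[25,28]$ for
$w\in R$. We choose targets according to Lemma~\ref{lem:flow}, so that $w$
becomes a target at rate $r_w$. In particular the process does not fail before
$\tau$. In addition, whenever $Y_w=0$ we switch it to $1$ at rate $30-r_w$,
without adding an arc.

Now $X_w$ has birth rate $1$ and death rate $2X_w$, while $Y_w$ goes up at total
rate $30$ and down at rate $2$. After $\tau$ we let these variables continue
independently with the same rates. The rates of each variable depend only on its
own value. Two variables jump simultaneously only if they are $X_u$ and $Y_w$ for
an arc $(u,w)$ of $H$. Hence, for any set of pairwise non-adjacent hubs, the
processes $X_w$ and $Y_w$ are independent stationary Markov chains. In particular
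$\Pr[w\in R]=\sigma$ at all times.

\emph{Conditions (a) and (b).} Neighborhoods in $H$ are independent sets. So at a
fixed time (b) is false with probability $e^{-\Omega(d)}$. For (a), partition $W$
into at most $3d$ independent sets. By Hoeffding's bound, the size of $R$ within
each is within $\sqrt{Kd}$ of its mean, except with probability $2e^{-2d}$. Since
$3d\sqrt{Kd}=o(K)$, condition (a) too is false with probability $e^{-\Omega(d)}$.

The set $R$ changes at total rate at most $31K$. So a violation, once it occurs,
lasts for time $1/K$ with probability at least $e^{-31}$. Comparing with the
expected time spent in violation, we see that (a) or (b) is violated in $[0,t]$
with probability at most $e^{31}K(t+1)e^{-\Omega(d)}$.

\emph{Condition (c).} Let $\Psi=\sum_C(3/2)^{|C|}$, summed over the components of
$F$. A component of size $k$ absorbs an isolated hub at rate $k$, and each of its
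$k-1$ arcs is removed at rate $2$. By convexity its contribution to the drift of
$\Psi$ is at most
\[
 \frac k2\Bigl(\frac32\Bigr)^k+2(k-1)\Bigl(\frac32-\frac13\Bigl(\frac32\Bigr)^k\Bigr)
 =\frac{4-k}6\Bigl(\frac32\Bigr)^k+3(k-1).
\]
This is bounded above by a constant. So
$\mathbb E\,\Psi(t\wedge\tau)=O(K(t+1))$. By Markov's inequality, (c) is false at
time $t\wedge\tau$ with probability at most $(t+1)e^{-\Omega(d)}$.

\emph{Condition (d).} Divide time into epochs $J$ of length $d$. By (L) and (M),
except with probability $e^{-\Omega(d)}$ per epoch, the following hold for all
hubs $w$ and all $v\ne w$ not adjacent to $w$.
\begin{itemize}
\item $|\int_J\xi_w-\sigma d|\le\delta d$ and $\int_J\xi_w\xi_v\ge\sigma^2d/2$.
\item The number of births of $X_w$, which before $\tau$ are the firings of $w$,
is within $\delta d$ of $d$.
\item The number of times $w$ is a target is within $\delta d$ of $\int_Jr_w$,
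both taken up to $\tau$.
\end{itemize}
Assume these statements and (a)--(c). We show by induction that $|s_w-m|\le m/3$
for all $w$ at the start of every epoch. During an epoch each stock stays within
$30d$ of its starting value $s_w^0$, so (d) holds throughout the epoch.

Only a hub with $s_w^0>4m/3-30d$ could end the epoch above $4m/3$. For such a
hub, $s_w-s_v\ge(4m/3-s_v^0)-90d$ throughout $J$. The numbers $4m/3-s_v^0$ lie in
$[0,2m/3]$ and have sum $Km/3$, because the total stock is conserved. Only $O(d)$
hubs are adjacent to $w$. Therefore
\begin{align*}
 \int_Jr_w&\ge(\sigma-\delta)\Bigl(\frac1\sigma-\delta\Bigr)d
 +\frac{\sigma^2d}2\Bigl(\frac13-O(d/K)\Bigr)-\frac{90d^2}m\\
 &\ge\Bigl(1-27\delta+\frac{\sigma^2}7\Bigr)d .
\end{align*}
The change of $s_w$ over the epoch is thus at most $(29\delta-\sigma^2/7)d<0$.
Symmetrically, if $s_w^0<2m/3+30d$, then $\int_Jr_w\le(1+27\delta-\sigma^2/7)d$
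and $s_w$ increases. This completes the induction.

Combining the estimates, $\Pr[\tau\le e^{2c_0d}]=o(1)$ for a small constant
$c_0>0$.

\emph{Removing the randomness.} Put $\gamma=e^{-c_0d}$ and let $\zeta$ be the
failure time. Minimizing $\mathbb E\,e^{-\gamma\zeta}$ is a discounted Markov
decision problem with finitely many states and actions, where an action $a$
assigns an eligible target to every hub. Such a problem has a deterministic
stationary optimal policy, and its value function $g$ satisfies the Bellman
equation~\cite[Chapters 6 and 11]{P}. Here this means that $0\le g\le1$, that
$g=1$ on failed states, and that $\gamma g=\min_aL_ag$ on the others, where $L_a$
is the generator under action $a$.

It follows that, under our randomized rule, $e^{-\gamma t}g(F,s)$ is a bounded
submartingale up to $\tau$. So the initial value of $g$ is at most
$\mathbb E\,e^{-\gamma\tau}=o(1)$. Under the optimal policy we conclude that
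$\Pr[\zeta\le1/\gamma]\le e\,\mathbb E\,e^{-\gamma\zeta}=o(1)$.\qed
\end{proof}

\end{document}
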